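\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined,noend,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\out}{{\rm out}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\td}{\tilde{d}}
\DeclareMathOperator{\dom}{dom}

\title{Near-Linear-Time Algorithm for Optimal Threshold Labeling\\ with Non-Convex Task Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ordinal regression (OR) predicts one of $K$ ordered labels, and a threshold method does so by cutting a learned real-valued score at $K-1$ points.
The cut points that minimize the empirical task risk on $n$ data can be found in $O(nK)$ time by dynamic programming, and they can be optimized independently of each other if the task loss is convex.
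In this study, we show that the computational price of non-convexity is the number $\nu$ of places at which the convexity inequality fails.
Given these places and fast access to partial sums of the losses, a deterministic algorithm finds an exactly optimal labeling in $(n+\nu)\operatorname{polylog}(nK)$ time.
For a loss made of $r$ convex polynomial pieces, such as the truncated squared loss, the whole computation takes $O(nr\log^2 n\,\log K\log(nK))$ time.
The linear dependence on $r$ is optimal under the strong exponential time hypothesis.
The algorithm also solves isotonic regression and total variation denoising with such non-convex data terms in near-linear time, on chains and on trees.
\end{abstract}

\section{Introduction}
\label{sec:Introduction}
\emph{Ordinal regression} (\emph{OR}) concerns the prediction of a label from a finite ordered set, such as an age \citep{niu2016} or a graded response \citep{mccullagh1980}.
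A standard approach is the \emph{threshold method} \citep{lin2006,lin2012}.
It maps each input to a real number by a learned \emph{one-dimensional transformation} (\emph{1DT}) and divides the real line into $K$ intervals, one for each label.

\citet{yamasaki2023} advocated the division that minimizes the empirical task risk, called the \emph{optimal threshold labeling}.
For $n$ sorted data and any task loss, the \emph{dynamic programming} (\emph{DP}) algorithm of \citet{lin2006} computes it in $O(nK)$ time.
\citet{yamasaki2024} observed that this step can take a large share of the training time.
They proved that the $K-1$ thresholds can be found by \emph{independent optimization} (\emph{IO}) when the loss is convex in the predicted label.
However, convexity excludes the zero-one loss, as well as losses that are capped to limit the influence of wrong labels.
Their guarantee says nothing once the convexity inequality fails at a single place.

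We show that independent optimization can be repaired at a polylogarithmic cost for each such failure.
With $\nu$ failures, our \emph{band decomposition} (\emph{BD}) \emph{algorithm} needs $\tO(n+\nu)$ operations and evaluations of partial sums of the losses (Theorem~\ref{thm:Main}).
Here $\tO$ hides factors polylogarithmic in $nK$.
For a loss with $r$ convex polynomial pieces the total time is $\tO(nr)$ (Theorem~\ref{thm:Poly}), and a conditional lower bound matches it (Theorem~\ref{thm:Lower}).
A basic example is the truncated squared loss, for which the problem is robust isotonic regression \citep{bach2018,runge2020}.
We know of no earlier subquadratic worst-case bound for it when $K$ is comparable to $n$.
The algorithm also covers total variation denoising on trees with piecewise convex data terms (Theorem~\ref{thm:Tree}).
The gain is in total work: the BD algorithm is sequential.

Section~\ref{sec:Preparation} sets up the problem, and Section~\ref{sec:Existing} discusses earlier algorithms.
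Section~\ref{sec:BD} develops the BD algorithm and its analysis.
Section~\ref{sec:Lower} proves the lower bound, and Section~\ref{sec:Conclusion} closes with the remaining questions.
Trees are treated in Appendix~\ref{sec:Tree}.

\section{Preparation}
\label{sec:Preparation}
\subsection{Formulation of Optimal Threshold Labeling}
Write $[K]:=\{1,\ldots,K\}$, and assume $n,K\ge2$.
We are given data $(\bm{\xi}_i,y_i)$, $i\in[n]$, with $y_i\in[K]$, a learned 1DT $\phi$, and a \emph{task loss} $\ell:[K]^2\to[0,\infty)$.
Thresholds $t_1,\ldots,t_{K-1}$ assign to $\bm{\xi}$ the label $1+|\{k:\phi(\bm{\xi})\ge t_k\}|$, and predicting $k$ for the $i$-th datum costs $\ell(k,y_i)$.

Let $\phi_1<\cdots<\phi_N$ be the distinct values among the $\phi(\bm{\xi}_i)$, and put $f_j(k):=\sum_{i:\phi(\bm{\xi}_i)=\phi_j}\ell(k,y_i)$.
Any thresholds give non-decreasing labels $x_1,\ldots,x_N$ to $\phi_1,\ldots,\phi_N$.
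Conversely, any non-decreasing sequence arises from $t_k=\min\{\phi_j:x_j>k\}$, with $t_k>\phi_N$ if this set is empty.
Thus the optimal threshold labeling is a solution of
\begin{equation}
\label{eq:OPT}
  \min\Bigl\{\sum_{j=1}^N f_j(x_j)\;:\;x\in[K]^N,\ x_1\le\cdots\le x_N\Bigr\}.
\end{equation}

\subsection{Formulation of Chain Problem}
We solve a more general problem.
Call the elements of $[K]$ \emph{levels}, and attach to them real positions $z_1<\cdots<z_K$, each computable in constant time.
Given functions $f_j:[K]\to\bbR$ (\emph{rows}), weights $\alpha_j,\beta_j\in[0,\infty)$, and a prescribed last level $x_{N+1}$, the \emph{chain problem} is
\begin{equation}
\label{eq:Chain}
  \min_{x_1,\ldots,x_N\in[K]}\sum_{j=1}^N\{f_j(x_j)+\psi_j(x_j,x_{j+1})\},
  \qquad
  \psi_j(a,b):=\alpha_j(z_b-z_a)_++\beta_j(z_a-z_b)_+ .
\end{equation}
The choice $\alpha_N=\beta_N=0$ makes $x_{N+1}$ irrelevant.
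The case $\alpha_j=\beta_j$ is total variation denoising, or the fused lasso.
Problem~\eqref{eq:OPT} is the case $z_k=k$, $\alpha_j=0$, $\beta_N=0$, and $\beta_j=1+\sum_if_i(1)$ for $j<N$, since one descent then costs more than a constant labeling.

\subsection{Kinks and Computational Model}
The \emph{slope} of a function $F$ on $[K]$ is $\partial F(k):=\{F(k+1)-F(k)\}/\Delta_k$, where $\Delta_k:=z_{k+1}-z_k$.
A level $k$ is a \emph{kink} of $F$ if $F$ is finite at $k-1,k,k+1$ and $\partial F(k-1)>\partial F(k)$.
We say that $F$ is \emph{convex} on an interval of levels if it is finite there and has no kink in the interior of the interval.
For example, $\min\{(k-y)^2,c\}$ has at most four kinks in $k$, however large $K$ and $c$ are.

The algorithm receives the weights and the following two objects.
\begin{itemize}
\item A list $\calV\subseteq[N]\times[K]$ that contains every pair $(j,k)$ such that $k$ is a kink of $f_j$. Extra pairs are allowed, and $\nu:=|\calV|$.
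\item A procedure that returns the partial sum $S_j(k):=\sum_{i<j}f_i(k)$ in time $\tau$, for any $j\in[N+1]$ and $k\in[K]$.
\end{itemize}
Theorem~\ref{thm:Poly} constructs both for piecewise polynomial losses.
Arithmetic operations and comparisons have unit cost, and logarithms in time bounds are taken to be at least $1$.

\section{Existing Algorithms}
\label{sec:Existing}
The DP algorithm starts from $F_1=0$ and tabulates
\begin{equation}
\label{eq:DP}
  F_{j+1}(b)=\min_{a\in[K]}\{F_j(a)+f_j(a)+\psi_j(a,b)\}
\end{equation}
in $O(K)$ time per row.
The IO algorithm of \citet{yamasaki2024} solves \eqref{eq:OPT} for convex losses by minimizing $S_j(k)-S_j(k+1)$ over $j$, separately for each $k$.
Convex rows also admit near-linear sequential algorithms \citep{ahuja2001,hochbaum2001,johnson2013,kolmogorov2016}.

For non-convex rows, one can store $F_j$ as a list of pieces.
\citet{kolmogorov2016} obtain $O(N^2)$ time in this way for piecewise linear rows with $O(1)$ pieces, on trees as well as chains.
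\citet{runge2020} use such lists for the truncated squared loss, and \citet{bach2018} treats non-convex isotonic regression by discretization and submodular minimization.
The obstacle to a faster list-based algorithm is that $F_j$ may have many local minima, and one row may alter its shape near all of them.

Near-linear algorithms are known for two non-convex classes.
For the zero-one loss with distinct 1DT values, \eqref{eq:OPT} is the longest non-decreasing subsequence problem \citep{fredman1975}.
More generally, \citet{boneh2023} designed, for dynamic time warping, a data structure that adds a linear function on an interval and takes a min-convolution with a one-sided linear penalty in amortized polylogarithmic time.
It solves \eqref{eq:Chain} on the integer grid in time near-linear in the number of \emph{linear} pieces of the rows, and it is the closest earlier result that we know.
A curved row has up to $K-1$ linear pieces even if it has very few kinks, so this approach gives no general gain for the truncated squared loss.

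The kinks of the rows are exactly the violations of the adjacent Monge inequalities in the array $(S_j(k)-S_j(k+1))_{j,k}$.
\citet{chen2026} uses the number of such violations as a parameter for min-plus products and related recurrences.

\section{Proposed Band Decomposition (BD) Algorithm}
\label{sec:BD}
The algorithm advances \eqref{eq:DP} over many rows at once.
The kinks of these rows cut the levels into bands, and independent optimization is valid within each band.
In each band we find an interval of starting levels from which it is never necessary to leave the band.
This part of the current function is advanced directly, and only the remainder is passed to a recursion on the two halves of the rows.
We then prove that almost all convex pieces of the remainder disappear during the recursion, which pays for it.
Shrinking the state before recursing on time is a familiar plan in offline algorithms \citep{eppstein1994}; the reduction and the counting argument that it needs here are Lemmas~\ref{lem:Split}--\ref{lem:Count}.

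\subsection{Windows, Bands, and Cells}
A \emph{window} $w=[s,e)$ is the set of rows $s,\ldots,e-1$.
A \emph{path} over $w$ is a sequence $x=(x_s,\ldots,x_e)$ of levels, with cost $c(x):=\sum_{j\in w}\{f_j(x_j)+\psi_j(x_j,x_{j+1})\}$.
The constant path at $k$ costs $S_w(k):=S_e(k)-S_s(k)$.
For an interval $B$ of levels and $a,b\in B$, let $d_w^B(a,b)$ be the least cost of a path from $a$ to $b$ that stays in $B$.
For $F:[K]\to\bbR\cup\{+\infty\}$, define
\[
  T_w^BF(b):=\min_{a\in B}\{F(a)+d_w^B(a,b)\}\qquad(b\in B).
\]
A minimizing $a$ is a \emph{source} of $b$, and a path that attains the minimum is \emph{optimal}.
We omit $B$ when $B=[K]$.
Our goal is to compute $T_{[1,N+1)}0$.

Since $\psi_j(a,b)$ is a convex function of $z_b-z_a$, the coordinatewise maximum and minimum of two paths satisfy
\begin{equation}
\label{eq:Sub}
  c(x\vee v)+c(x\wedge v)\le c(x)+c(v).
\end{equation}
This remains true when the value of $F$ at the first level is included in the cost.
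It yields the usual Monge inequality \citep[cf.][]{apostolico1990}
\begin{equation}
\label{eq:Monge}
  d_w^B(a,b)+d_w^B(a',b')\le d_w^B(a,b')+d_w^B(a',b)\qquad(a\le a',\ b\le b').
\end{equation}

Let $\nu_w$ be the number of pairs $(j,k)\in\calV$ with $j\in w$.
Cutting $[K]$ between $k$ and $k+1$ for all these pairs gives at most $\nu_w+1$ intervals, the \emph{bands} of $w$.
Every row of $w$ is convex on every band of $w$.

Let $\dom F$ be the set on which $F$ is finite, and let $F|_I$ equal $F$ on $I$ and $+\infty$ elsewhere.
A \emph{cell} of $F$ is an interval on which $F$ is convex.
We write $\kappa(F)$ for the least number of cells that partition $\dom F$.
A subinterval of a cell is a cell, so $\kappa(F)$ is also the least number of cells that cover $\dom F$.

\subsection{Independent Optimization within a Band}
In this subsection, $B=[\lambda,\mu]$ is any interval on which all rows of $w=[s,e)$ are convex, and $d:=d_w^B$.
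For a level $k<K$ and a binary sequence $u=(u_s,\ldots,u_e)$, put
\[
  \rho_k(u):=\sum_{j\in w}\{\partial f_j(k)\,u_j+\alpha_j(u_{j+1}-u_j)_++\beta_j(u_j-u_{j+1})_+\}.
\]
Let $C_k(\sigma,\sigma')$ be the minimum of $\rho_k(u)$ subject to $u_s=\sigma$ and $u_e=\sigma'$.
The first lemma is the IO principle of \citet{yamasaki2024} with prescribed end levels.
For total variation it is the level-set decomposition of \citet{hochbaum2001}.

\begin{lemma}
\label{lem:IO}
For all $a,b\in B$,
\begin{equation}
\label{eq:IO}
  d(a,b)=S_w(\lambda)+\sum_{k=\lambda}^{\mu-1}\Delta_k\,C_k\bigl(\ind(a>k),\ind(b>k)\bigr).
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:IO}]
A path $x$ in $B$ has cost $S_w(\lambda)+\sum_{k=\lambda}^{\mu-1}\Delta_k\rho_k(u^k)$ with $u^k_j=\ind(x_j>k)$.
This proves ``$\ge$''.

For $\lambda\le k\le k'<\mu$, the inequalities $\partial f_j(k)\le\partial f_j(k')$ and the submodularity of the penalties give
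\begin{equation}
\label{eq:Exch}
  \rho_k(u\vee u')+\rho_{k'}(u\wedge u')\le\rho_k(u)+\rho_{k'}(u').
\end{equation}
By the case $k=k'$, the $k$-th minimum in \eqref{eq:IO} has a coordinatewise smallest minimizer $u^k$.
For $k<k'$, the sequence $u^k\vee u^{k'}$ has the end values of $u^k$, and $u^k\wedge u^{k'}$ has those of $u^{k'}$.
By \eqref{eq:Exch} both are minimizers, so $u^{k'}\le u^k$.
Hence $x_j:=\lambda+\sum_ku^k_j$ satisfies $\ind(x_j>k)=u_j^k$.
This path goes from $a$ to $b$ and attains the right-hand side.
\end{proof}

We use two consequences of \eqref{eq:IO}.
First, if the rows are also convex on an interval $B'\supseteq B$, then
\begin{equation}
\label{eq:Const}
  d_w^{B}-d_w^{B'}\ \text{ is a non-negative constant on }B\times B,
\end{equation}
because the additional terms for $B'$ do not depend on $a,b\in B$.
Second, \eqref{eq:IO} is a function of $a$ plus a function of $b$ on each of the regions $a\le b$ and $a\ge b$.
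Define the four \emph{boundary functions}
\[
  g^+:=d(\cdot,\mu),\qquad g^-:=d(\cdot,\lambda),\qquad h^+:=d(\lambda,\cdot),\qquad h^-:=d(\mu,\cdot).
\]
Then
\begin{equation}
\label{eq:Sep}
  d(a,b)=\begin{cases}
  g^+(a)+h^+(b)-g^+(\lambda)&(a\le b),\\
  g^-(a)+h^-(b)-g^-(\mu)&(a\ge b).
  \end{cases}
\end{equation}

\begin{lemma}
\label{lem:Convex}
The boundary functions are convex on $B$.
Let $\dom F\subseteq B$ be a single cell, and let $p$ and $q$ be the smallest minimizers of $F+g^-$ and $F+g^+$, respectively.
Then $T_w^BF$ is convex on $B$, $p\le q$, and
\begin{equation}
\label{eq:Three}
  T_w^BF(b)=\begin{cases}
  F(p)+d(p,b)=h^-(b)+\text{\rm const}&(b\le p),\\
  F(b)+d(b,b)=F(b)+S_w(b)&(p<b<q),\\
  F(q)+d(q,b)=h^+(b)+\text{\rm const}&(b\ge q).
  \end{cases}
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:Convex}]
Adding a row preserves convexity within $B$.
Min-convolution of a convex function with $\psi_j$ clips its slopes to $[-\beta_j,\alpha_j]$, where the slopes below and above its domain count as $-\infty$ and $+\infty$.
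So $T_w^BF$ is convex.
Taking a one-point domain shows that each $d(a,\cdot)$ is convex, and the same argument from the other end applies to each $d(\cdot,b)$.

By \eqref{eq:IO},
\[
  \partial g^+(k)=C_k(1,1)-C_k(0,1),\qquad\partial g^-(k)=C_k(1,0)-C_k(0,0).
\]
Inequality \eqref{eq:Exch} with $k=k'$ gives $\partial g^+\le\partial g^-$, so $p\le q$.
By \eqref{eq:Sep}, the convex function $F+d(\cdot,b)$ has the slopes of $F+g^+$ below $b$ and those of $F+g^-$ above $b$.
It is therefore minimized at the point of $[p,q]$ nearest to $b$.
This gives \eqref{eq:Three}, except for the identity $d(b,b)=S_w(b)$ when $p<b<q$.

For such $b$ and $k\in\{b-1,b\}$, we have $\partial(F+g^+)(k)<0\le\partial(F+g^-)(k)$.
Hence
\[
  C_k(0,0)+C_k(1,1)<C_k(0,1)+C_k(1,0).
\]
Take minimizers $u$ for $C_k(0,0)$ and $u'$ for $C_k(1,1)$.
By \eqref{eq:Exch} we may assume $u\le u'$.
If $u_j=u'_j$ for some $j$, exchanging their tails at $j$ contradicts the strict inequality.
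Thus $u\equiv0$ and $u'\equiv1$.
In particular, $C_b(0,0)=0$ and $C_{b-1}(1,1)=\partial S_w(b-1)$.

For fixed $u$ and $\lambda\le k<\mu$, the value $\rho_k(u)$ is non-decreasing in $k$, and $\rho_k(u)-\partial S_w(k)$ is non-increasing in $k$.
It follows that $C_k(0,0)=0$ for all $k\ge b$, and $C_k(1,1)=\partial S_w(k)$ for all $k<b$.
Now \eqref{eq:IO} gives $d(b,b)=S_w(b)$.
\end{proof}

The same proof, with the two ends of the paths exchanged, describes $a\mapsto\min_b\{d(a,b)+F(b)\}$.
If $p$ and $q$ are the smallest minimizers of $F+h^+$ and $F+h^-$, this function equals $g^++\text{const}$ for $a\le p$, $F+S_w$ for $p<a<q$, and $g^-+\text{const}$ for $a\ge q$.
We call this the \emph{backward form} of Lemma~\ref{lem:Convex}.

\begin{lemma}
\label{lem:Env}
Let $\dom F$ meet $B$, and let $a^-$ and $a^+$ be the smallest minimizers of $F+g^-$ and $F+g^+$ on $B$.
\begin{enumerate}
\item[(a)] We have $a^-\le a^+$, and every $b\in B$ has a source for $T_w^BF$ in $[a^-,a^+]$.
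\item[(b)] Let cells $I_1<\cdots<I_m$ partition $[a^-,a^+]\cap\dom F$, and put $H_i:=T_w^B(F|_{I_i})$.
Then $T_w^BF=\min_iH_i$, and each set $\{b:H_i(b)<\min_{i'<i}H_{i'}(b)\}$ is a possibly empty final segment of $B$.
In particular, $\kappa(T_w^BF)\le\kappa(F|_{[a^-,a^+]})$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:Env}]
By \eqref{eq:Monge}, $d(a',b)-d(a,b)$ is non-increasing in $b$ for $a<a'$.
Hence the smallest source of $b$ is non-decreasing in $b$.
The smallest sources of $\lambda$ and $\mu$ are $a^-$ and $a^+$, which proves (a) and the formula $T_w^BF=\min_iH_i$.

Let $i'<i$ and $b\le b'$.
Apply \eqref{eq:Monge} to a source $a\in I_{i'}$ for $H_{i'}(b')$ and a source $a'\in I_i$ for $H_i(b)$.
This gives $H_{i'}(b)+H_i(b')\le H_{i'}(b')+H_i(b)$, so $H_i-H_{i'}$ is non-increasing.
Thus each $H_i$ replaces a final segment of the minimum of its predecessors.
Since $H_i$ is convex, this adds at most one cell.
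\end{proof}

Apply Lemma~\ref{lem:Env} to a single zero row with $B=[K]$.
It shows that min-convolution with $\psi_j$ does not increase $\kappa$.
Also, $\kappa(F+f_j)\le\kappa(F)+\kappa(f_j)-1$.
Therefore, for every window,
\begin{equation}
\label{eq:Grow}
  \kappa(T_wF)\le\kappa(F)+\nu_w .
\end{equation}

\subsection{Recursive Procedure}
Prepend zero rows with zero weights so that $N$ is a power of two, and halve $[1,N+1)$ repeatedly.
From now on, all windows belong to this hierarchy.
We denote the first and second halves of $w$ by $w_1$ and $w_2$.
Each band $B$ of $w$ lies in a band $B_1$ of $w_1$ and in a band $B_2$ of $w_2$.

The constant in \eqref{eq:Const} may be expensive to compute, so we work with a substitute for $d_w^B$.
For a one-row window, put $\td_w^B:=d_w^B$.
Otherwise, put
\begin{equation}
\label{eq:Tilde}
  \td_w^B(a,b):=\min_{k\in B}\{\td_{w_1}^{B_1}(a,k)+\td_{w_2}^{B_2}(k,b)\}\qquad(a,b\in B).
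\end{equation}
By induction, $\td_w^B(a,b)$ is the cost of some path from $a$ to $b$, which may leave $B$.
By induction and \eqref{eq:Const}, there is a constant $\omega_w^B\ge0$ with
\begin{equation}
\label{eq:Sand}
  d_w\le\td_w^B=d_w^B-\omega_w^B\qquad\text{on }B\times B.
\end{equation}
Consequently, \eqref{eq:Sep} and Lemmas~\ref{lem:Convex} and \ref{lem:Env} hold for $\td_w^B$ and its boundary functions, except that the middle part of \eqref{eq:Three} becomes $F+S_w-\omega_w^B$.
When that part is non-empty, any level $b$ in it gives $\omega_w^B=S_w(b)-\td_w^B(b,b)$.

Algorithm~\ref{alg:BD} is the BD algorithm.
It is started with $w=[1,N+1)$ and $F=0$.

\begin{algorithm}[t]
\caption{BD algorithm: $\textsc{Transfer}(w,F)$}
\label{alg:BD}
\KwIn{A window $w$ and a function $F$ with non-empty domain.}
\lIf{$w$ consists of one row $j$}{\Return the min-convolution of $F+f_j$ with $\psi_j$}
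\For{each band $B$ of $w$ that meets $\dom F$}{
  Calculate the levels $a_B^-\le a_B^+$ of Lemma~\ref{lem:Env}\;
  Calculate $H_B:=\min_{a\in B}\{F(a)+\td_w^B(a,\cdot)\}=T_w^BF-\omega_w^B$\;
}
Let $F^\out$ be $+\infty$ on all the open intervals $(a_B^-,a_B^+)$ and equal to $F$ elsewhere\;
$G\leftarrow\textsc{Transfer}(w_2,\textsc{Transfer}(w_1,F^\out))$\;
\lFor{each band $B$ of $w$ that meets $\dom F$}{find $J_B:=\{b\in B:H_B(b)<G(b)\}$}
\Return the function equal to $H_B$ on each $J_B$ and to $G$ elsewhere\;
\KwOut{$T_wF$.}
\end{algorithm}

Part (a) of the next lemma proves, by induction on the window, that the algorithm is correct.
Part (b) allows $J_B$ to be found by binary search.
On a band that misses $\dom F$, we read $H_B$ and $T_w^BF$ as $+\infty$.

\begin{lemma}
\label{lem:Split}
Let $G=T_wF^\out$, and let $B=[\lambda,\mu]$ be a band of $w$.
\begin{enumerate}
\item[(a)] On $B$, we have $T_wF=\min\{G,T_w^BF\}=\min\{G,H_B\}$. If $J_B\ne\emptyset$, then $\omega_w^B=0$.
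\item[(b)] Suppose that $B$ meets $\dom F$. Let $b\in B\setminus J_B$, and let $a$ be a source of $b$ for $T_wF^\out$, so that $a\le a_B^-$ or $a\ge a_B^+$.
In the first case $J_B\subseteq(b,\mu]$, and in the second case $J_B\subseteq[\lambda,b)$.
In particular, $J_B$ is an interval.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:Split}]
(a) In this part, costs include the value of $F$ at the first level.
Consider a path $x$ of finite cost that starts in $(a_B^-,a_B^+)$ and first leaves $B$ at index $t$.
Suppose that $x_t>\mu$.
Let $v$ be an optimal path for $T_w^BF(\mu)$ that starts at $a_B^+$.
Define
\[
  (\bar x_j,\bar v_j):=\begin{cases}(x_j\vee v_j,\ x_j\wedge v_j)&(j\le t),\\ (x_j,\ v_j)&(j\ge t).\end{cases}
\]
The two cases agree at $t$, because $x_t>\mu\ge v_t$.
By \eqref{eq:Sub} on $[s,t)$, the total cost of $\bar x$ and $\bar v$ is at most that of $x$ and $v$.
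The path $\bar v$ stays in $B$ and ends at $\mu$, so it costs at least as much as $v$.
Thus $\bar x$ costs no more than $x$.
It has the same last level as $x$ and starts at $a_B^+\in\dom F^\out$.
The case $x_t<\lambda$ is symmetric, with $a_B^-$ in place of $a_B^+$.

This argument applies to every band.
Hence each $b\in B$ has an optimal path that starts in $\dom F^\out$ or stays in one band, which must be $B$.
The first equality follows.
The second follows from $T_wF\le H_B\le T_w^BF$, a consequence of \eqref{eq:Sand}.
If $B$ meets $\dom F$ and $\omega_w^B>0$, then $T_wF<T_w^BF$ on $B$.
So $G=T_wF\le H_B$ there, and $J_B=\emptyset$.

(b) By (a), $F(a)+d_w(a,b)=G(b)=T_wF(b)$.
Suppose that $a\le a_B^-$, and let $b'\in[\lambda,b]$.
By Lemma~\ref{lem:Env}(a) and \eqref{eq:Sand}, some $a'\ge a_B^-$ satisfies $F(a')+d_w(a',b')\le H_B(b')$.
Then \eqref{eq:Monge} gives
\[
  G(b')+T_wF(b)\le F(a)+d_w(a,b')+F(a')+d_w(a',b)\le T_wF(b)+H_B(b').
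\]
Therefore $b'\notin J_B$.
The other case is symmetric.
\end{proof}

\subsection{Number of Cells}
It remains to control the number of cells passed to the recursive calls.
We first show that the optimal paths on the two sides of a kink of $T_wF$ must approach it monotonically, unless a kink of a row lies between them.
This is a discrete analogue of the fact that characteristics run into a shock of a conservation law.

\begin{lemma}
\label{lem:Shock}
Let $w=[s,e)$, let $b$ be a kink of $T_wF$, and let $x$ and $v$ be optimal paths ending at $b-1$ and $b+1$.
Suppose that no $(j,k)\in\calV$ with $j\in w$ satisfies $x_j<k<v_j$.
Then $x_s\le\cdots\le x_e$ and $v_s\ge\cdots\ge v_e$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:Shock}]
Run \eqref{eq:DP} from $F_s:=F$, and put $E_j:=F_j+f_j$.
The function $F_{j+1}$ is finite, is at most $E_j$, and has slopes in $[-\beta_j,\alpha_j]$.
The minimum defining $F_{j+1}(x_{j+1})$ is attained at $x_j$, and likewise for $v$.
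Consider the statement
\[
  (\ast_j)\qquad x_j<v_j\quad\text{and}\quad\partial F_j(x_j)>\partial F_j(v_j-1).
\]
It holds for $j=e$, because $b$ is a kink.
We show that $(\ast_{j+1})$ implies $x_j\le x_{j+1}$ and $v_j\ge v_{j+1}$, and that it implies $(\ast_j)$ if $j>s$.
Write $P:=\partial F_{j+1}(x_{j+1})$ and $Q:=\partial F_{j+1}(v_{j+1}-1)$, so that
\[
  -\beta_j\le Q<P\le\alpha_j .
\]
If $v_j<v_{j+1}$, using $v_j$ as a candidate for $F_{j+1}(v_{j+1}-1)$ gives $Q\ge\alpha_j$.
If $x_j>x_{j+1}$, using $x_j$ as a candidate for $F_{j+1}(x_{j+1}+1)$ gives $P\le-\beta_j$.
Both are impossible, so $x_j\le x_{j+1}<v_{j+1}\le v_j$.

Now let $j>s$, so that $E_j$ is finite.
If $x_j=x_{j+1}$, then $F_{j+1}\le E_j$ with equality at $x_j$, and hence $\partial E_j(x_j)\ge P$.
If $x_j<x_{j+1}$, comparing the candidates $x_j$ and $x_j+1$ for $F_{j+1}(x_{j+1})$ gives $\partial E_j(x_j)\ge\alpha_j\ge P$.
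Symmetrically, $\partial E_j(v_j-1)\le Q$.
By assumption, $f_j$ is convex on $[x_j,v_j]$.
Therefore
\[
  \partial F_j(x_j)\ge P-\partial f_j(x_j)>Q-\partial f_j(v_j-1)\ge\partial F_j(v_j-1),
\]
which is $(\ast_j)$.
\end{proof}

\begin{lemma}
\label{lem:Count}
In every call of Algorithm~\ref{alg:BD} on a window with more than one row,
\begin{equation}
\label{eq:Count}
  \kappa(F^\out)\le\kappa(F)-\kappa(T_wF)+7\nu_w+3 .
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:Count}]
Put $M:=\sum_B\kappa(F|_{[a_B^-,a_B^+]})$, where the sum is over the bands that meet $\dom F$.
Take a partition of $\dom F$ into $\kappa(F)$ cells.
Split it at each $a_B^-$ and then at each $a_B^+$, keeping the splitting level in both parts.
Each split adds one interval.
The resulting intervals fall into two families, one covering the sets $[a_B^-,a_B^+]\cap\dom F$ and the other covering $\dom F^\out$.
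Hence
\begin{equation}
\label{eq:C1}
  M+\kappa(F^\out)\le\kappa(F)+2(\nu_w+1).
\end{equation}

By \eqref{eq:Sub}, each level $b$ has a coordinatewise smallest optimal path $x^b$ for $T_wF$.
For $b<b'$, the path $x^b\wedge x^{b'}$ is optimal for $b$, again by \eqref{eq:Sub}.
So $x^1\le\cdots\le x^K$.
Call $b\in\{2,\ldots,K-1\}$ \emph{exceptional} if some $(j,k)\in\calV$ with $j\in w$ satisfies
\[
  x_j^{b-1}\le k<x_j^{b+1}\qquad\text{or}\qquad x_s^{b-1}\le k<x_s^{b+1}.
\]
For fixed $(j,k)$, each of the two conditions holds for at most two values of $b$, by monotonicity.
Thus at most $4\nu_w$ levels are exceptional.

Let $b$ be a kink of $T_wF$ that is not exceptional.
Then $x_s^{b-1}$ and $x_s^{b+1}$ lie in one band $B$, and Lemma~\ref{lem:Shock} gives
\[
  x_s^{b-1}\le x_j^{b-1}\le x_j^b\le x_j^{b+1}\le x_s^{b+1}\qquad(s\le j\le e).
\]
All three paths stay in $B$.
So $T_wF=T_w^BF$ at $b-1$, $b$, and $b+1$, and $b$ is a kink of $T_w^BF$.

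Partition each band $B$ that meets $\dom F$ into $\kappa(T_w^BF)$ cells of $T_w^BF$, and leave the other bands whole.
Then cut after every exceptional level.
No resulting interval has a kink of $T_wF$ in its interior.
By Lemma~\ref{lem:Env}(b),
\begin{equation}
\label{eq:C2}
  \kappa(T_wF)\le M+(\nu_w+1)+4\nu_w .
\end{equation}
Adding \eqref{eq:C1} and \eqref{eq:C2} proves \eqref{eq:Count}.
\end{proof}

\subsection{Computation Time}
We can now prove the main result.
It makes no assumption on the shape of the rows between their kinks.

\begin{theorem}
\label{thm:Main}
For any rows, weights, and positions, Algorithm~\ref{alg:BD} can be implemented deterministically so that it finds an exact solution of the chain problem \eqref{eq:Chain}, and in particular the optimal threshold labeling, in time
\[
  O\bigl((N+\nu\log^2N)\,\log K\,\{\tau+\log(NK)\}\bigr).
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Main}]
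Call $O(\log K\,\{\tau+\log(NK)\})$ time one \emph{step}.
We show that $O(N+\nu\log^2N)$ steps suffice.

\emph{Storage.}
We store functions that are given piecewise by formulas $\pm S_t(k)+\gamma z_k+\gamma'$.
Such a function is a binary tree on the dyadic intervals of $[K]$.
A leaf may cover a whole dyadic interval and holds one formula, and every node holds an additive offset for its interval.
One value is read in $O(\tau+\log K)$ time, so a binary search over levels is one step.
To \emph{paste} is to form the function that equals one stored function plus a constant on an interval, and another stored function elsewhere.
With shared subtrees \citep{driscoll1989}, this creates $O(\log K)$ nodes along the search paths to the ends of the interval, and leaves both operands intact.

For $w=[s,e)$, the input $F$ is stored as $F-S_s$.
The output and the functions $H_B$ and $h^\pm$ are stored after subtracting $S_e$, and $g^\pm$ is stored as $g^\pm+S_s$.
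With these conventions, the middle part $F+S_w$ of \eqref{eq:Three} has the same stored form as $F$, and the same is true in the backward form.
Thus an application of Lemma~\ref{lem:Convex} takes two binary searches and $O(1)$ evaluations and pastes.

The input and output of each call come with a partition of their domain into the least number of cells.
Stored values outside the domain are ignored.
Any partition into $m$ cells can be made minimum in $O(m)$ steps.
Indeed, all kinks are among the ends of its cells and can be tested there.
A sweep from below that makes each cell as long as possible is then optimal.

\emph{Preparation.}
The hierarchy has $O(N+\nu\log N)$ pairs $(w,B)$ of a window and one of its bands.
They are listed by sorting $\calV$ and merging.
We compute the boundary functions of every $\td_w^B$, from small windows to large ones.
For one row, $\td_w^B(a,b)=f_j(a)+\psi_j(a,b)$, so each stored boundary function is a single formula.
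For a larger window and $B=[\lambda,\mu]$, the function $\td_{w_1}^{B_1}(\lambda,\cdot)|_B$ is convex, and by \eqref{eq:Sep} it is a known boundary function plus a constant.
Applying Lemma~\ref{lem:Convex} for $(w_2,B_2)$ to it gives $\td_w^B(\lambda,\cdot)$ on $B$, by \eqref{eq:Tilde}.
The function $\td_w^B(\mu,\cdot)$ is obtained in the same way, and $g^\pm$ by the backward form for $(w_1,B_1)$.
Each pair $(w,B)$ costs $O(1)$ steps.

\emph{Sources.}
Every finite value of an input or output carries a \emph{witness path} that begins at index $1$.
We maintain that the witness of an output value consists of the witness of an input value followed by an optimal path over the window.

A witness is encoded by a pointer to a \emph{record} $(w',B,a,\pi)$.
For the level $b$, this record means the following: the path crosses $w'$ from $a$ to $b$ at cost $\td_{w'}^B(a,b)$ and stays at $b$ afterwards, and before $w'$ it is the witness encoded by the pointer $\pi$ for the level $a$.
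For a one-row window, the crossing is a single move and $B$ is omitted.
A null pointer encodes a constant path.
The pointers of a function form a piecewise constant function of the level, which we store and paste in a second tree.

Each use of \eqref{eq:Three} in the recursion creates two records, with sources $p$ and $q$, and keeps the old pointers on $(p,q)$.
This is correct wherever $H_B$ enters the output, since $\omega_w^B=0$ there by Lemma~\ref{lem:Split}(a).
The windows along a chain of records are disjoint and ordered.
Each record also stores pointers to its $2^i$-th predecessors.
Given $b$, a source for $G(b)$ in the call on $w$ is the level $a$ of the earliest record in its chain whose window lies in $w$, or $b$ itself if there is none.
It is found in $O(\log N)$ time.

\emph{Cost of one call.}
Cut the cells of $F$ at the band boundaries, which leaves at most $\kappa(F)+\nu_w$ cells.
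Two binary searches in each cell give all $a_B^\pm$.
Lemmas~\ref{lem:Convex} and \ref{lem:Env}(b) give all $H_B$ in $O(1)$ steps per cell, with the cells of the current minimum kept on a stack.
A one-row window is handled in the same way, using the cells of $F+f_j$, a zero row, and $B=[K]$.

By Lemma~\ref{lem:Split}(b), a binary search with source queries finds an element of $J_B$ or shows that $J_B$ is empty.
Two more searches find its ends.
One paste per band forms the output, whose cells are obtained from those of the $H_B$ and of $G$.
By \eqref{eq:Grow} and \eqref{eq:C1}, $\kappa(G)=O(\kappa(F)+\nu_w+1)$.
Apart from its recursive calls, a call therefore takes $O(\kappa(F)+\nu_w+1)$ steps.

\emph{Total cost.}
Each window is called once.
Let $m(w)$, $m'(w)$, and $m^\out(w)$ be the values of $\kappa$ for its input, its output, and its $F^\out$.
We have $m(w_1)=m^\out(w)$ and $m(w_2)=m'(w_1)$, so
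\begin{equation}
\label{eq:Tele}
  \{m(w_1)-m'(w_1)\}+\{m(w_2)-m'(w_2)\}\le m^\out(w).
\end{equation}
For $0\le i<\log_2N$, let $X_i$ be the sum of $m^\out(w)$ over the $2^i$ windows of depth $i$.
The numbers $\nu_w$ at each depth sum to $\nu$.
Lemma~\ref{lem:Count} and \eqref{eq:Tele} give
\[
  X_0\le7\nu+3,\qquad X_{i}\le X_{i-1}+7\nu+3\cdot2^{i},
\]
and hence $X_i\le7\nu(i+1)+6\cdot2^i$.
By \eqref{eq:Grow}, the sum of $m(w)$ at depth $i+1$ is at most $2X_i+\nu$.
Summing over all depths gives $O(N+\nu\log^2N)$ steps.

\emph{Output.}
Follow the records of the prescribed last level.
Expand each crossing by finding the minimizer $k$ in \eqref{eq:Tilde} and recursing on the two halves.
The function being minimized is convex and can be evaluated through \eqref{eq:Sep}, so one binary search suffices for each $k$.
The whole path is recovered in $O(N)$ steps.
\end{proof}

We next remove the need for a partial-sum procedure.
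Say that a function on $[K]$ is given by $r$ \emph{convex polynomial pieces} if $[K]$ is partitioned into at most $r$ given intervals, on each of which the function is convex and equals a given polynomial in $z_k$ of bounded degree.
Jumps between pieces are allowed.
The zero-one, truncated absolute, and truncated squared losses have $r\le4$, also with arbitrary class weights.

\begin{theorem}
\label{thm:Poly}
Suppose that each $\ell(\cdot,y_i)$ is given by $r$ convex polynomial pieces.
For any data and 1DT values, the optimal threshold labeling can be calculated deterministically in time
\[
  O\bigl(nr\log^2n\,\log K\,\log(nK)\bigr).
\]
The same bound holds for the chain problem with $n$ rows of this kind.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Poly}]
Sort the data.
A kink of a sum is a kink of a summand, so the ends of all pieces form a valid list $\calV$ with $\nu\le2nr$.
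Process the rows in order, maintaining a binary tree on the dyadic intervals of $[K]$.
For each piece, add its coefficient vector to the $O(\log K)$ nodes that partition its interval.
Nodes are created when needed and are copied when changed, so that every earlier version remains available.
This takes $O(nr\log K)$ time.
In the version preceding row $j$, the vectors on the search path of $k$ sum to a polynomial whose value at $z_k$ is $S_j(k)$.
Thus $\tau=O(\log K)$, and Theorem~\ref{thm:Main} applies.
\end{proof}

Since $K$ enters only through logarithms, the result extends to real-valued fits.
For $y_1,\ldots,y_n\in[0,1]$, consider minimizing $\sum_i\min\{(x_i-y_i)^2,c\}$ over real $x_1\le\cdots\le x_n$.
Some optimum lies in $[0,1]^n$.
Rounding it down to a grid of spacing $\varepsilon/(2n)$ preserves the order and changes the objective by at most $\varepsilon$.
So a fit within $\varepsilon\in(0,1)$ of the global optimum is found in $O(n\log^2n\log^2(n/\varepsilon))$ time.

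\section{Lower Bound}
\label{sec:Lower}
A task loss is \emph{V-shaped} if $\ell(l,l)=0$ and $\ell(k,l)$ is non-increasing for $k\le l$ and non-decreasing for $k\ge l$.
This is a common assumption in OR \citep{lin2012}.
We show that it gives no polynomial improvement over the DP algorithm, and that the dependence on $r$ and $\nu$ above is necessary.

We use the following result of \citet{williams2005}.
Under the \emph{strong exponential time hypothesis} (\emph{SETH}), there is no $\delta>0$ for which one can decide in $O(n_0^{2-\delta})$ time whether two sets $\mathcal{A},\mathcal{B}\subseteq\{0,1\}^D$ of size $n_0$, with $D=\lceil\log^2n_0\rceil$, contain an orthogonal pair $u\in\mathcal{A}$, $v\in\mathcal{B}$.

\begin{theorem}
\label{thm:Lower}
Under SETH, there are no constants $\varepsilon\in(0,1)$ and $c\ge2$ for which the optimal threshold labeling can be calculated for all integer-valued V-shaped losses in time $\tO(nK^{1-\varepsilon}+K^c)$.
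Consequently, neither $\tO(nr^{1-\varepsilon}+K^c)$ nor $\tO(n+\nu^{1-\varepsilon}+K^c)$ time is possible.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Lower}]
Replace each $u\in\mathcal{A}$ by its concatenation with its complement, and pad each $v\in\mathcal{B}$ with $D$ zeros.
Inner products are unchanged, and each $u$ now has exactly $D$ ones among $2D$ coordinates.
Fix a group $v_1,\ldots,v_m$ of vectors of $\mathcal{B}$.
Put $K:=2D+m+1$, and call $\eta(k):=(k-2D)_+$ the \emph{height} of $k$.
For $l\in[2D]$, put $\theta_0(l):=0$, $\theta_i(l):=Dv_i(l)$ for $i\in[m]$, and $\theta_{m+1}(l):=1$.
Define
\[
  \ell(k,l):=D\eta(k)+\theta_{\eta(k)}(l)\quad(l\in[2D]),\qquad
  \ell(k,K):=D^2\{m+1-\eta(k)\}+D\,\ind(\eta(k)=0),
\]
and let $\ell(k,l):=|k-l|$ for all other $l$.
This loss is V-shaped because $0\le\theta_i(l)\le D$.

For each $u\in\mathcal{A}$, form a block of $D+1$ data.
Its labels are $K$, followed by the positions $l_1,\ldots,l_D$ of the ones of $u$.
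Concatenate the blocks, and give the $n=n_0(D+1)$ data increasing 1DT values.
If the predictions on a block have heights $\eta_0\le\cdots\le\eta_D$, the block costs $D^2(m+1)$ plus the excess
\[
  D\sum_{i=1}^D(\eta_i-\eta_0)+D\,\ind(\eta_0=0)+\sum_{i=1}^D\theta_{\eta_i}(l_i).
\]
The excess is at least $D$ if the heights are not all equal.
It equals $D$ if they are all $0$ or all $m+1$, and it equals $D\langle u,v_i\rangle$ if they are all $i\in[m]$.
Without an orthogonal pair, the total excess is therefore at least $n_0D$.
If $\langle u,v_i\rangle=0$, use height $0$ before the block of $u$, height $i$ on it, and height $m+1$ after it.
The total excess is then $(n_0-1)D$.

Split $\mathcal{B}$ into $O(n_0/m)$ groups of size at most $m=\lceil n_0^{1/c}\rceil$.
The assumed algorithm treats each group in $\tO(n_0m^{1-\varepsilon})$ time, including the construction.
The total time $\tO(n_0^{2-\varepsilon/c})$ contradicts SETH.
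The last assertion follows from $r\le K$ and $\nu\le nK$.
\end{proof}

Only $2D+1$ distinct labels occur in these data, so $S_j(k)$ can be evaluated in $O(D)$ time from prefix counts.
The lower bound thus persists when fast partial sums are available.

\section{Conclusion}
\label{sec:Conclusion}
Independent optimization of thresholds remains useful far beyond convex task losses.
Applied within bands and combined with the recursion of Algorithm~\ref{alg:BD}, it yields the exact optimum with $\tO(n+\nu)$ operations and partial-sum evaluations (Theorem~\ref{thm:Main}).
For losses with $r$ convex polynomial pieces, Theorems~\ref{thm:Poly} and \ref{thm:Lower} give an $\tO(nr)$ algorithm and show that, under SETH, the exponent of $r$ cannot be lowered.
We have not implemented the algorithm, and its logarithmic factors suggest that the DP algorithm remains preferable for small $K$.
We leave open whether the same work can be combined with polylogarithmic parallel time, and whether smooth concave pieces, which have a kink at every level, can be handled as efficiently.

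\appendix
\section{Further Extension of BD Algorithm to Trees}
\label{sec:Tree}
Consider a rooted tree in which every vertex $v$ has a data term $f_v$ on $[K]$.
The edge from $v$ to its parent ${\rm pa}(v)$ has a penalty $\psi_v$ of the form in \eqref{eq:Chain}.

\begin{theorem}
\label{thm:Tree}
If the data terms are given by $P$ convex polynomial pieces in total, an exact minimizer of
\[
  \sum_vf_v(x_v)+\sum_{v\ne{\rm root}}\psi_v(x_v,x_{{\rm pa}(v)})
\]
over all assignments of levels can be calculated deterministically in $O(P\log^5(PK))$ time.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:Tree}]
Give the root an artificial parent, joined by a zero penalty.
Let $M_u(b)$ be the least cost of the subtree of $u$, including the edge to its parent, when the parent has level $b$.
Let $P_u$ be the number of input pieces in this subtree.
The quantity $\kappa-1$ is subadditive under sums and is not increased by min-convolution with a penalty, as noted before \eqref{eq:Grow}.
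By induction, $\kappa(M_u)\le P_u$.

Join every non-leaf vertex to a child with the largest subtree.
This partitions the tree into \emph{heavy paths}, and the route from any vertex to the root meets $O(\log P)$ of them \citep{sleator1983}.
We process the heavy paths from the bottom of the tree.
For a heavy path $v_1,\ldots,v_L=u$, listed upward, let row $j$ be $f_{v_j}$ plus the functions $M_{u'}$ of the children $u'$ of $v_j$ that are off the path.
Then $M_u=T_{[1,L+1)}0$.
The ends of the pieces of the $f_{v_j}$ and of the cells of these $M_{u'}$ form a valid list $\calV$ of size at most $2P_u$.
By the proof of Theorem~\ref{thm:Main}, the path takes $O(P_u\log^2P)$ steps and returns a minimum partition of $M_u$ into cells.
The numbers $P_u$ over the tops of all heavy paths sum to $O(P\log P)$.
So there are $O(P\log^3P)$ steps in total.

To supply the partial sums, we write each such $M_u$ explicitly.
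Cut $[K]$ at both ends of every input piece in the subtree of $u$, and at both ends of every interval pasted while this subtree was processed.
The preceding count, applied to the subtree, shows that there are $O(P_u\log^3P)$ cuts.
By induction over the pastes, the stored form of $M_u$ has a single formula between consecutive cuts.
By induction over the heavy paths, each row is a single polynomial there.
Hence $M_u$ is a single polynomial there.
Its coefficients are obtained by $O(1)$ lookups in its stored form and in the structure from the proof of Theorem~\ref{thm:Poly}.

For the path with top $u$, building that structure from the explicit summands of the rows, sorting the cuts, and writing out $M_u$ take $O(P_u\log^3P\log(PK))$ time.
The structure gives $\tau=O(\log K)$.
Summing over the heavy paths, both this work and the steps above take $O(P\log^5(PK))$ time.
Finally, we recover the levels from the root downward, expanding one witness on each heavy path.
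\end{proof}

For continuous piecewise linear data terms on $\bbR$, with at least one breakpoint and an attained minimum, some minimizer uses only breakpoints as values.
Indeed, the objective is locally affine in the common value of all variables that share a value other than a breakpoint.
At a minimizer this value can therefore be moved at no cost until it reaches a breakpoint or another value in use.
Taking the breakpoints as $z_1,\ldots,z_K$, Theorem~\ref{thm:Tree} solves the non-convex total variation problem of \citet[Corollary~1]{kolmogorov2016} on $N$ vertices exactly in $O(N\log^5N)$ time, compared with their $O(N^2)$.

\end{document}
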